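# Implicit Langevin Algorithms Are Unbiased Only for Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

The trapezoidal discretization of the overdamped Langevin diffusion has no asymptotic bias on Gaussian targets, whatever the step size. We prove the converse. If the $\theta$-method leaves its target invariant for a single pair $(\theta,h)$, then $\theta=1/2$ and the target is Gaussian. This holds in every dimension and does not require log-concavity. The proof identifies the trapezoidal scheme with an overrelaxed Gibbs sampler, and leads to a sharp inequality between Wasserstein distance and Fisher information. For smooth, strongly log-concave targets, we also bound the bias above and below by dimension-free multiples of the distance from the score to the affine maps. In particular, there is no non-Gaussian target in this class on which the bias is $o(h^2)$.

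## 1 Introduction

Unadjusted Langevin algorithms draw approximate samples from a density $\pi\propto e^{-f}$ on $\mathbb R^d$ by discretizing a diffusion that preserves $\pi$. They omit the Metropolis–Hastings correction, so their stationary distribution usually differs from the target. Among them is the $\theta$-method, or *implicit Langevin algorithm* (ILA),

$$
X_{k+1}=X_k-\frac h2\big[\theta\nabla f(X_{k+1})+(1-\theta)\nabla f(X_k)\big]+\sqrt h\,Z_k, \tag{1}
$$

where $\theta\in[0,1]$, $h>0$, and the $Z_k$ are independent standard normal vectors. Casella et al. (2011) studied its stability in one dimension. Hodgkinson et al. (2021) showed that for smooth, strongly log-concave targets it is geometrically ergodic at every step size when $\theta\ge1/2$, and gave upper bounds on its Wasserstein bias.

The trapezoidal case $\theta=1/2$ is exceptional: when $\pi$ is Gaussian, its bias vanishes for every $h$. This was pointed out by Wibisono (2018), and also underlies the Crank–Nicolson proposals of Beskos et al. (2008). Hodgkinson et al. (2021, §2.2) showed that no other $\theta$ is exact for Gaussians. They regarded exactness for other targets as unlikely, and suggested that the scheme should do well when $f$ is nearly quadratic. This leads to two questions. *For which triples $(\pi,\theta,h)$ is ILA unbiased? And is the bias of the trapezoidal scheme determined by how far $\pi$ is from Gaussian?*

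To our knowledge, existing results answer neither. Expansions of the invariant measure show that the trapezoidal scheme has weak order two for smooth potentials (Abdulle et al., 2014; Laurent and Vilmart, 2020). They concern a fixed target as $h\to0$, and cannot exclude a target that is tuned to one step size. Li et al. (2008) showed that implicit methods can produce the wrong invariant law in stiff systems. The implicit midpoint scheme, which agrees with the trapezoidal one on Gaussians, has been analyzed by Klatzer et al. (2024) and Dobson et al. (2026), and Wang and Lu (2026) computed its leading bias. Lower bounds on stationary bias, such as those of Chen et al. (2026) for Heun's method, are proved for particular targets. Nor should a Gaussian characterization be taken for granted. In the problem of when Bayes estimators are linear, oscillatory perturbations of a Gaussian give counterexamples for $L^p$ losses with $p>2$ (Barnes et al., 2023).

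In this work we answer both questions at a fixed step size.

### 1.1 Contributions

1. We prove that ILA is unbiased if and only if $\theta=1/2$ and $\pi$ is Gaussian (Theorem 1).

2. We show that the trapezoidal scheme is an overrelaxed form of the proximal sampler. From this we obtain two sharp inequalities whose only equality cases are Gaussian (Theorem 2). One of them gives an explicit observable whose mean is strictly lowered by a trapezoidal step started from any non-Gaussian target.

3. For smooth, strongly log-concave targets, we bound the bias above and below by the $L^2(\pi)$ distance from $\nabla f$ to the affine maps (Theorem 3). The bounds hold for every such target and every step size, with constants independent of dimension.

4. We show that, in this class, a bias of $O(h^2)$ forces $f$ to have square-integrable third derivatives, and a bias of $o(h^2)$ forces $f$ to be quadratic (Theorem 4).

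All proofs are given in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. For a random element $\xi$, we put $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$. The Jacobian of a map $\psi$ is $D\psi$, the identity matrix is $I$, and $\preceq$ is the semidefinite order. The 2-Wasserstein distance is $W_2$. The notation $A\lesssim B$ means $A\le CB$ for a universal constant $C$.

## 2 Exactness of the Implicit Langevin Algorithm

Our first results need only the following condition on the target.

**Assumption 1.** The function $f$ is in $\mathcal C^2(\mathbb R^d)$, and $\pi\propto e^{-f}$ is a probability density with $\int(|x|^2+|\nabla f(x)|^2)\,\pi(x)\,dx<\infty$.

We call (1) *well posed* if $x\mapsto x+\frac12h\theta\nabla f(x)$ is a monotone bijection of $\mathbb R^d$. This holds for all $h$ when $f$ is convex, and for $h\theta\gamma<2$ when $\nabla^2f\succeq-\gamma I$. These hypotheses cover the setting of Hodgkinson et al. (2021). They also allow multimodal targets and superlinear gradients.

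**Theorem 1.** *Let $f$ satisfy Assumption 1, and let $\theta\in[0,1]$ and $h>0$ be such that (1) is well posed. Then $\pi$ is invariant for (1) if and only if $\theta=1/2$ and $\pi$ is Gaussian.*

A constant preconditioner amounts to a linear change of variables, so the theorem applies to preconditioned ILA as well.

### 2.1 The trapezoidal scheme as an overrelaxed Gibbs sampler

A second-moment calculation rules out $\theta\ne1/2$, so the difficulty lies in the trapezoidal case. Put $a=h/4$, and for $y\in\mathbb R^d$ define

$$
\ell_y(x)=f(x)+\frac{|x-y|^2}{2a},\qquad \rho_y(x)\propto e^{-\ell_y(x)} .
$$

If $X\sim\pi$ and $Y=X+\sqrt a\,Z$ with $Z$ an independent standard normal vector, then $\rho_y$ is the law of $X$ given $Y=y$. The *proximal sampler* is the Gibbs sampler for this pair (Titsias and Papaspiliopoulos, 2018; Lee et al., 2021). It draws $Y$ given $X$, and then a new $X$ from $\rho_Y$. Algorithm 1 replaces the second draw by a deterministic move that reverses the conditional score.

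> **Algorithm 1: Trapezoidal ILA in overrelaxed form**
>
> **Input:** initial value $X_0$, and $a=h/4$.
>
> For $k=0,1,2,\dots$:
> 1. Draw $Z_k\sim N(0,I)$ and set $Y_k=X_k+\sqrt a\,Z_k$.
> 2. Solve $\nabla\ell_{Y_k}(X_{k+1})=-\nabla\ell_{Y_k}(X_k)$ for $X_{k+1}$.

Multiplying the equation in step 2 by $a$ and rearranging gives

$$
X_{k+1}+a\nabla f(X_{k+1})=X_k-a\nabla f(X_k)+2\sqrt a\,Z_k, \tag{2}
$$

which is (1) with $\theta=1/2$.

When $\pi$ is Gaussian, so is $\rho_y$, and step 2 reflects $X_k$ through the conditional mean. This is the extreme case of the overrelaxation method of Adler (1981), and it explains exactness on Gaussians. If $\rho_y$ is skewed, step 2 need not preserve it. That alone does not imply a bias, since the errors made for different $y$ could cancel. The next result shows that they cannot.

### 2.2 One-step analysis of Algorithm 1

**Theorem 2.** *Let $f$ satisfy Assumption 1 and let $a>0$. Let $X\sim\pi$ and $Z\sim N(0,I)$ be independent.*

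*(i) If $\nu$ is the law of $X-a\nabla f(X)+2\sqrt a\,Z$, then*

$$
W_2(\nu,\pi)\le a\,\|\nabla f(X)\|. \tag{3}
$$

*(ii) If (2) is well posed, and $X'$ is the result of one step of (2) from $X$, then*

$$
\mathbb E\Big[f(X')+\frac a2|\nabla f(X')|^2\Big]\le\mathbb E\Big[f(X)+\frac a2|\nabla f(X)|^2\Big]. \tag{4}
$$

*In each inequality, equality holds if and only if $\pi$ is Gaussian.*

The quantity $\|\nabla f(X)\|^2$ is the Fisher information of $\pi$. Without the noise term, (3) would be immediate. It says that the same bound holds after adding noise of covariance $4aI$, with no convexity assumption at all.

The proof compares step 2 with a reflection that does preserve $\rho_y$. This is the map $-T_y$, where $T_y$ is the optimal transport map from $\rho_y$ to its mirror image. In one dimension it exchanges the quantiles $q$ and $1-q$, and is the limiting form of the ordered overrelaxation of Neal (1998). Asymmetry of $\rho_y$ then contributes to (3) and (4) with the same sign for every $y$. Equality therefore forces these conditional laws to be symmetric, which happens only for Gaussian $\pi$. In one dimension, this last implication is Theorem 3 of Barnes et al. (2023).

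## 3 Size of the bias for log-concave densities

To make Theorem 1 quantitative, we use the hypotheses under which Hodgkinson et al. (2021) proved their Wasserstein bounds.

**Assumption 2.** The function $f$ is in $\mathcal C^2(\mathbb R^d)$, and $mI\preceq\nabla^2f\preceq MI$ for some $0<m\le M<\infty$.

Assumption 2 implies Assumption 1. It also implies that (2) has a unique invariant law $\pi_h$ for each $h>0$. The condition numbers of the target and of the implicit subproblem are

$$
\kappa=\frac Mm,\qquad \kappa_h=\frac{1+hM/4}{1+hm/4}\in[1,\kappa].
$$

We measure non-Gaussianity by

$$
\mathcal N(\pi)=\min_{A\in\mathbb R^{d\times d},\ b\in\mathbb R^d}\|\nabla f(X)-AX-b\|,\qquad X\sim\pi .
$$

Its square is the relative Fisher information of $\pi$ with respect to the Gaussian $\gamma_\pi$ that has the same mean and covariance (see §A.2).

**Theorem 3.** *There is a universal constant $c>0$ such that, for every $d$, every $f$ satisfying Assumption 2, and every $h>0$,*

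$$
\frac{c\,(hm)^2}{\kappa\,\kappa_h\,(1+hM)^{5/2}}\cdot\frac{\mathcal N(\pi)}m\ \le\ W_2(\pi_h,\pi)\ \le\ (1+\kappa)\,\frac{\mathcal N(\pi)}m . \tag{5}
$$

The upper bound is the easier half. Unlike the bias term in Theorem 2 of Hodgkinson et al. (2021), it vanishes on Gaussians and stays bounded as $h\to\infty$. It confirms that nearly quadratic potentials are sampled accurately. The lower bound shows that, for given $h$, $m$ and $M$, no others are.

**Remark.** The interval $4/M\le h\le4/m$ contains the step size $4/\sqrt{mM}$ that optimizes the contraction rate in Hodgkinson et al. (2021), and also their heuristic step size. On this interval, (5) gives

$$
\kappa^{-9/2}\,\frac{\mathcal N(\pi)}m\ \lesssim\ W_2(\pi_h,\pi)\ \lesssim\ \kappa\,\frac{\mathcal N(\pi)}m .
$$

Since $W_2(\gamma_\pi,\pi)\le\mathcal N(\pi)/m$, the law $\pi_h$ can then improve on the moment-matched Gaussian by at most a factor polynomial in $\kappa$, whatever the dimension. We do not claim that these powers of $\kappa$ are optimal.

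## 4 Asymptotics for small step size

For $h\le4/M$, the lower bound in (5) is of order $h^2$. The same proof identifies the regularity that this rate requires. Below, $\nabla^3f$ is a distributional derivative, and its norm is $+\infty$ if it is not a function in $L^2(\pi)$.

**Theorem 4.** *There is a universal constant $c>0$ such that, under Assumption 2,*

$$
\liminf_{h\to0}\frac{W_2(\pi_h,\pi)}{h^2}\ \ge\ \frac c\kappa\,\|\nabla^3f\|_{L^2(\pi)} .
$$

Thus a bias of $o(h^2)$, even along a single sequence of step sizes tending to zero, implies that $\pi$ is Gaussian. Likewise, the second-order accuracy suggested by Wibisono (2018) can hold in $W_2$ only for targets with $\nabla^3f\in L^2(\pi)$.

## 5 Conclusions

We have determined all cases in which the $\theta$-method is unbiased under Assumption 1. The trapezoidal scheme reflects the score of a Gaussian-noise posterior. The asymmetry of that posterior produces an error of fixed sign, which vanishes only for Gaussian targets. For smooth, strongly log-concave targets, the bias is equivalent to $\mathcal N(\pi)/m$ up to factors depending only on $hm$ and $\kappa$.

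Two questions remain open. Our lower bound decays like $h^{-1/2}$ as $h\to\infty$, and we do not know whether a dimension-free bound holds without this decay. Also, the implicit midpoint scheme is obtained by replacing step 2 of Algorithm 1 with reflection through the mode of $\rho_{Y_k}$. Our argument uses the reversal of the score, and does not decide whether that scheme can be exact for a non-Gaussian target.

## A Proofs

We use the following standard results.

- **(F1) Optimal maps.** Between two probability densities with finite second moments there is a unique optimal plan for the quadratic cost. It is induced by the gradient $T$ of a convex function (Brenier, 1991). If both densities are positive and locally Hölder continuous on $\mathbb R^d$, then $T$ is a $\mathcal C^1$ diffeomorphism (Cordero-Erausquin and Figalli, 2019). Optimal plans can be chosen to depend measurably on the marginals (Villani, 2009, Corollary 5.22).

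- **(F2) Caffarelli's contraction theorem.** If the source potential has Hessian $\preceq\Lambda I$ and the target potential has Hessian $\succeq\lambda I\succ0$, then $T$ is $\sqrt{\Lambda/\lambda}$-Lipschitz (Caffarelli, 2000).

- **(F3) Poincaré inequality.** Let $\rho\propto e^{-\ell}$ with $0\prec\lambda I\preceq\nabla^2\ell\preceq\Lambda I$. Then $\operatorname{Var}_\rho\varphi\le\lambda^{-1}\int|\nabla\varphi|^2d\rho$, and such constants add under convolution (Bakry et al., 2014). Together with the Cramér–Rao inequality, this gives $\Lambda^{-1}I\preceq\operatorname{Cov}\rho\preceq\lambda^{-1}I$.

- **(F4) Talagrand and logarithmic Sobolev inequalities.** For such $\rho$ and a density $\nu$, we have $W_2^2(\nu,\rho)\le\lambda^{-2}\int|\nabla\log(\nu/\rho)|^2d\nu$ (Bakry et al., 2014).

We apply (F3) componentwise to vector- and matrix-valued functions.

### A.1 Proof of Theorems 1 and 2 (Exactness)

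For a positive definite matrix $A$ with eigenvalues $\lambda_i$, let

$$
\Phi(A)=\operatorname{tr}A-d-\log\det A=\sum_i(\lambda_i-1-\log\lambda_i).
$$

This is nonnegative, and vanishes only at $A=I$. The first lemma applies the transport calculation of Talagrand (1996) and Cordero-Erausquin (2002) to a density and its mirror image.

**Lemma 5.** *Let $\rho\propto e^{-\ell}$ satisfy Assumption 1, let $\xi\sim\rho$, and let $T$ be the optimal map from the law of $\xi$ to the law of $-\xi$. Then $\ell(\xi)$ is integrable, and*

$$
\mathbb E\nabla\ell(\xi)=0,\qquad \mathbb E[\xi\,\nabla\ell(\xi)^\top]=I,\qquad \mathbb E\langle\nabla\ell(\xi),T(\xi)\rangle=d+\mathbb E\,\Phi(DT(\xi)).
$$

**Proof.** The negative part of $\rho\log\rho$ is integrable because $\rho$ has a finite second moment. The positive part is integrable because $\sqrt\rho\in H^1(\mathbb R^d)$, which embeds in $L^q$ for some $q>2$. Hence $\ell(\xi)$ is integrable.

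Choose compactly supported cutoffs $0\le\zeta_R\uparrow1$ with $|\nabla\zeta_R|\lesssim1/R$. For any $\mathcal C^1$ vector field $v\in L^2(\rho)$, integration by parts gives

$$
\int\zeta_R\operatorname{div}v\,d\rho=\int\zeta_R\langle\nabla\ell,v\rangle\,d\rho-\int\langle\nabla\zeta_R,v\rangle\,d\rho\ \longrightarrow\ \int\langle\nabla\ell,v\rangle\,d\rho .
$$

Constant and linear fields give the first two identities. For $v=T$ the divergence is nonnegative, so monotone convergence gives $\mathbb E\langle\nabla\ell(\xi),T(\xi)\rangle=\mathbb E\operatorname{tr}DT(\xi)$.

The change of variables formula reads $\rho(x)=\rho(-T(x))\det DT(x)$, so

$$
\log\det DT(x)=\ell(-T(x))-\ell(x).
$$

Since $-T(\xi)$ has the law of $\xi$, we get $\mathbb E\log\det DT(\xi)=0$. The third identity follows. ∎

We now fix notation for the rest of the appendix. Let $X\sim\pi$ and $Z\sim N(0,I)$ be independent, and set

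$$
G=\nabla f(X),\qquad Y=X+\sqrt aZ,\qquad S=\nabla\ell_Y(X)=G-Z/\sqrt a,
$$

$$
U=X+aG,\qquad V=X-aG,\qquad U'=V+2\sqrt aZ .
$$

Then

$$
U=Y+aS,\qquad U'=Y-aS. \tag{6}
$$

When (2) is well posed, the next iterate $X'$ is the solution of $X'+a\nabla f(X')=U'$. Lemma 5 applied to $\pi$ gives

$$
\mathbb EU'=\mathbb EU,\qquad \mathbb E\,U'U'^\top=\mathbb EXX^\top+2aI+a^2\,\mathbb EGG^\top=\mathbb E\,UU^\top. \tag{7}
$$

Each $\rho_y$ is bounded by a multiple of $\pi$, so it satisfies Assumption 1. The function

$$
\Lambda(t)=\log\int\exp\Big(\langle t,x\rangle-f(x)-\frac{|x|^2}{2a}\Big)dx
$$

is finite and smooth on $\mathbb R^d$, and the mean of $\rho_y$ is $\mu(y)=\nabla\Lambda(y/a)$. Therefore

$$
D\mu(y)=\frac1a\operatorname{Cov}\rho_y,\qquad D^2\mu(y)=\frac1{a^2}\int(x-\mu(y))^{\otimes3}\rho_y(x)\,dx. \tag{8}
$$

Let $T_y$ be the map of Lemma 5 for $\rho_y$, and define

$$
X^\circ=-T_Y(X),\qquad \mathcal A=\mathbb E\,\Phi(DT_Y(X))\ge0 .
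$$

Measurability follows from (F1). The pair $(X^\circ,Y)$ has the same law as $(X,Y)$, and in particular $X^\circ\sim\pi$.

**Lemma 6.** *We have $\|U'-X^\circ\|^2=a^2\|G\|^2-2a\mathcal A$. If $\mathcal A=0$, then $\pi$ is Gaussian.*

**Proof.** Applying Lemma 5 conditionally on $Y$ gives

$$
\mathbb E[S\mid Y]=0,\qquad \mathbb E\langle S,X\rangle=d,\qquad \mathbb E\langle S,X^\circ\rangle=-d-\mathcal A .
$$

Expanding squares using (6),

$$
\begin{aligned}
\|U-X\|^2&=\|Y-X\|^2+a^2\|S\|^2-2ad,\\
\|U'-X^\circ\|^2&=\|Y-X^\circ\|^2+a^2\|S\|^2-2a(d+\mathcal A).
\end{aligned}
$$

The first claim follows, because $\|Y-X^\circ\|=\|Y-X\|$ and $U-X=aG$.

Suppose $\mathcal A=0$. The pair $(X,Y)$ has a positive density, so $DT_y\equiv I$ for almost every $y$. For such $y$, the map $T_y$ is a translation. Thus $\rho_y$ is symmetric about its mean, and its third central moments vanish. By (8) and continuity, $\nabla^3\Lambda\equiv0$. By uniqueness of Laplace transforms, $\exp(-f(x)-|x|^2/(2a))$ is proportional to a Gaussian density. So $f$ is quadratic, and $\pi$ is Gaussian. ∎

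**Proof of Theorem 2.** The pair $(U',X^\circ)$ is a coupling of $\nu$ and $\pi$. By Lemma 6,

$$
W_2^2(\nu,\pi)\le a^2\|G\|^2-2a\mathcal A .
$$

This proves (3), with strict inequality unless $\pi$ is Gaussian.

If (2) is well posed, then $\ell_{U'}$ is convex and $X'$ is a critical point of it. Therefore

$$
f(X')+\tfrac a2|\nabla f(X')|^2=\ell_{U'}(X')\le\ell_{U'}(X^\circ).
$$

By Lemma 6, the right side has mean $\mathbb Ef(X)+\frac a2\|G\|^2-\mathcal A$. Writing $\mathcal D$ for the right side of (4) minus its left side, we obtain

$$
\mathcal D=\mathcal A+\mathbb E\big[\ell_{U'}(X^\circ)-\ell_{U'}(X')\big]\ge\mathcal A. \tag{9}
$$

This proves (4), again with strict inequality unless $\pi$ is Gaussian.

If $\pi$ is Gaussian, then $U$ and $U'$ are Gaussian, and they have the same law by (7). Hence $X'\sim\pi$, which gives equality in (4). Moreover, $x\mapsto x+a\nabla f(x)$ is the gradient of a convex function and carries $\pi$ to $\nu$. It is therefore optimal, which gives equality in (3). ∎

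**Proof of Theorem 1.** Invariance in the Gaussian trapezoidal case was just shown. Conversely, suppose that $\pi$ is invariant for (1). Then $X+\frac12h\theta G$ and $X-\frac12h(1-\theta)G+\sqrt hZ$ have the same law. Equating second moments and using $\mathbb E\langle X,G\rangle=d$,

$$
h\theta d+\tfrac14h^2\theta^2\|G\|^2=-h(1-\theta)d+\tfrac14h^2(1-\theta)^2\|G\|^2+hd .
$$

Thus $(2\theta-1)\|G\|^2=0$, and so $\theta=1/2$. Invariance now gives equality in (4), and $\pi$ is Gaussian by Theorem 2. ∎

### A.2 Proof of Theorem 3 ($W_2$ bounds)

Assumption 2 is in force from here on. Set

$$
\alpha=1+am,\qquad\beta=1+aM,\qquad K=\kappa_h=\beta/\alpha,\qquad\sigma^2=a/\alpha .
$$

We repeatedly use $\alpha\ge1$ and $1\le K\le\kappa$. By (F3), each $\rho_y$ has Poincaré constant at most $\sigma^2$, and the law of $Y$ has Poincaré constant at most $1/m+a=\alpha/m$. By (F2), $0\prec DT_y\preceq\sqrt K\,I$.

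Let $p$ be the inverse of $x\mapsto x+a\nabla f(x)$, so that $p(U)=X$ and $p(U')=X'$. Its Jacobian is symmetric, with $\beta^{-1}I\preceq Dp\preceq\alpha^{-1}I$. In the variable $u=x+a\nabla f(x)$, scheme (2) is $u\mapsto2p(u)-u+2\sqrt aZ$. The map $u\mapsto2p(u)-u$ is a strict contraction. Hence $\pi_h$ exists, is unique, and has a finite second moment.

For the lower bound, we compare both $\mathcal N(\pi)$ and $W_2(\pi_h,\pi)$ with

$$
\varepsilon=\big(\sqrt K\,\sigma^2\,\mathcal D\big)^{1/2}.
$$

This is finite, since $X'$ has a finite second moment. We first show that when $\varepsilon$ is small, both $X^\circ$ and $X'$ are close to the reflection of $X$ through the posterior mean. The use of (F2) and (F3) to exploit a transport deficit follows Indrei and Marcon (2014).

**Lemma 7.** *Let $e^\circ=X+X^\circ-2\mu(Y)$ and $e=X+X'-2\mu(Y)$. Then $\|e^\circ\|+\|e\|\lesssim\varepsilon$.*

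**Proof.** For $0<\lambda\le\sqrt K$,

$$
\lambda-1-\log\lambda=\int_1^\lambda\frac{t-1}t\,dt\ge\frac{(\lambda-1)^2}{2\sqrt K}.
$$

Since $\mathbb E[e^\circ\mid Y]=0$, the Poincaré inequality for $\rho_Y$ and (9) give

$$
\|e^\circ\|^2\le\sigma^2\|I-DT_Y(X)\|^2\le2\sqrt K\sigma^2\mathcal A\le2\varepsilon^2 .
$$

The function $\ell_{U'}$ is $\sigma^{-2}$-strongly convex with minimizer $X'$. So (9) also gives $\|e-e^\circ\|^2=\|X'-X^\circ\|^2\le2\sigma^2\mathcal D\le2\varepsilon^2$. ∎

Next we show that the posterior mean is nearly affine. Define

$$
B=\mathbb E\,D\mu(Y),\qquad b=\mathbb E[\mu(Y)-BY],\qquad\chi(y)=\mu(y)-By-b .
$$

By (8) and (F3), the map $\chi$ is Lipschitz, and $B$ is symmetric with $\beta^{-1}I\preceq B\preceq\alpha^{-1}I$.

**Lemma 8.** *We have*

$$
\|D^2\chi(Y)\|\lesssim\frac{\sqrt K\,\varepsilon}{a\alpha},\qquad\|D\chi(Y)\|\lesssim\frac{\sqrt K\,\varepsilon}{a\sqrt{m\alpha}},\qquad\|\chi(Y)\|\lesssim\frac{\sqrt K\,\varepsilon}{am}.
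$$

**Proof.** Condition on $Y=y$, and write $\mathbb E_y$ and $\|\cdot\|_y$ for the conditional expectation and norm. The vectors $\xi=X-\mu(y)$ and $\eta=X^\circ-\mu(y)$ are centered, have the same law, and sum to $e^\circ$. Let $\tau=\mathbb E_y\xi^{\otimes3}$, with matrix slices $\tau_i=(\tau_{ijl})_{j,l}$. Put

$$
q_i=\xi^\top\tau_i\xi-\xi^\top\tau_i\eta+\eta^\top\tau_i\eta .
$$

Since $\tau$ is symmetric, $\sum_ie^\circ_iq_i=\tau[\xi,\xi,\xi]+\tau[\eta,\eta,\eta]$. Taking expectations and using $\mathbb E_ye^\circ=0$,

$$
2|\tau|^2\le\|e^\circ\|_y\Big(\sum_i\operatorname{Var}_yq_i\Big)^{1/2}.
$$

As a function of $X$, the variable $q_i$ has gradient $\tau_i(2\xi-\eta)-DT_y\,\tau_i(2\eta-\xi)$. Also $\|\tau_i\xi\|_y=\|\tau_i\eta\|_y\le\sigma|\tau_i|$, because $\operatorname{Cov}\rho_y\preceq\sigma^2I$. Hence $\|\nabla q_i\|_y\le6\sqrt K\sigma|\tau_i|$, and the Poincaré inequality gives $\operatorname{Var}_yq_i\le36K\sigma^4|\tau_i|^2$. It follows that

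$$
|\tau|\le3\sqrt K\sigma^2\|e^\circ\|_y .
$$

By (8), $D^2\chi(y)=\tau/a^2$. Squaring, integrating over $y$, and applying Lemma 7 proves the first bound. Both $D\chi(Y)$ and $\chi(Y)$ have mean zero, so the other two follow from the Poincaré inequality for $Y$. ∎

We now transfer this information from the posterior mean $\mu$ to the proximal map $p$. Let

$$
\psi(u)=p(u)-Bu-b .
$$

This map is $\alpha^{-1}$-Lipschitz. By (6) and $\mathbb E[S\mid Y]=0$,

$$
e=\psi(U)+\psi(U')-2\chi(Y),\qquad\mathbb E[\psi(U)\mid Y]=\chi(Y). \tag{10}
$$

Introduce the smoothed maps

$$
\bar\psi(v)=\mathbb E\,\psi(v+2\sqrt aZ),\qquad\bar\chi(x)=\mathbb E\,\chi(x+\sqrt aZ),\qquad r(x)=\bar\psi(x-a\nabla f(x))-\bar\chi(x),
$$

and put $\bar e=\mathbb E[e\mid X]$. Conditioning the first identity of (10) on $X$ gives

$$
\psi(U)=\bar\chi(X)-r(X)+\bar e,\qquad\bar\psi(V)=\bar\chi(X)+r(X). \tag{11}
$$

By Jensen's inequality, $\|\bar e\|\le\|e\|$ and $\|D^j\bar\chi(X)\|\le\|D^j\chi(Y)\|$ for $j=0,1,2$. The only term in (11) still to be controlled is $r$.

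**Lemma 9.** *We have $\|r(X)\|\lesssim K(\sqrt\alpha+\sqrt\kappa)\,\varepsilon$.*

**Proof.** We bound the conditional variance and the conditional mean of $r(X)$ given $Y$.

*Conditional variance.* Gaussian integration by parts in (10) gives

$$
\mathbb E[eZ^\top\mid X]=2\sqrt a\,\big(D\bar\psi(V)-D\bar\chi(X)\big).
$$

By Bessel's inequality, $\|D\bar\psi(V)-D\bar\chi(X)\|\le\|e\|/(2\sqrt a)$. With $H=\nabla^2f(X)$,

$$
Dr(X)=\big(D\bar\psi(V)-D\bar\chi(X)\big)(I-aH)-a\,D\bar\chi(X)\,H .
$$

The operator norms of $I-aH$ and $H$ are at most $\beta$ and $M$. The Poincaré inequality for $\rho_Y$, together with Lemmas 7 and 8, gives

$$
\big\|r(X)-\mathbb E[r(X)\mid Y]\big\|\le\sigma\|Dr(X)\|\lesssim\Big(\frac\beta{\sqrt\alpha}+\frac{\sqrt{K\kappa\,aM}}\alpha\Big)\varepsilon\le K(\sqrt\alpha+\sqrt\kappa)\,\varepsilon .
$$

The last step uses $aM\le\beta=K\alpha$.

*Conditional mean.* By (10) and (11),

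$$
\mathbb E[r(X)\mid Y]=\mathbb E[\bar e\mid Y]-\mathbb E[\chi(Y)-\bar\chi(X)\mid Y].
$$

Write $\chi(Y)-\bar\chi(X)=\sqrt a\,D\bar\chi(X)Z+w$. For fixed $X$, both $w$ and its derivative in $Z$ have mean zero. Two applications of the Gaussian Poincaré inequality give $\|w\|\le a\|D^2\chi(Y)\|$.

For the linear term, substitute $\sqrt aZ=a(G-S)$ and integrate by parts under $\rho_Y$. With $\mathcal L=\Delta-\langle\nabla f,\nabla\rangle$ acting componentwise,

$$
\mathbb E[\sqrt a\,D\bar\chi(X)Z\mid Y]=-a\,\mathbb E[\mathcal L\bar\chi(X)\mid Y].
$$

We apply to each component of $\bar\chi$ the integrated Bochner identity

$$
\int(\mathcal L\varphi)^2d\pi=\int\big(|\nabla^2\varphi|^2+\langle\nabla\varphi,\nabla^2f\,\nabla\varphi\rangle\big)d\pi .
$$

These integrations by parts are justified because $\bar\chi$ is a Gaussian smoothing of a Lipschitz map, so each of its derivatives of positive order is bounded. We obtain $\|\mathcal L\bar\chi(X)\|\le\|D^2\chi(Y)\|+\sqrt M\|D\chi(Y)\|$. By Lemmas 7 and 8,

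$$
\big\|\mathbb E[r(X)\mid Y]\big\|\le\|e\|+2a\|D^2\chi(Y)\|+a\sqrt M\|D\chi(Y)\|\lesssim\sqrt{K\kappa}\,\varepsilon .
$$

Adding the two estimates proves the lemma. ∎

**Lemma 10.** *We have*

$$
\frac{a^2m}{\beta^{5/2}}\,\mathcal N(\pi)\ \lesssim\ \varepsilon\ \lesssim\ \kappa K\,W_2(\pi_h,\pi).
$$

**Proof.** *First inequality.* We have $\psi(U)=(I-B)X-b-aBG$. Thus $-(aB)^{-1}\psi(U)$ is $G$ minus an affine function of $X$. Since $B\succeq\beta^{-1}I$, this gives $\|\psi(U)\|\ge a\mathcal N(\pi)/\beta$.

On the other hand, (11) and Lemmas 7–9 give

$$
\|\psi(U)\|\lesssim\Big(\frac{\sqrt K}{am}+K\sqrt\alpha+K\sqrt\kappa\Big)\varepsilon\lesssim\frac{\beta^{3/2}}{am}\,\varepsilon .
$$

Here we used $\beta=K\alpha$, $am\le\alpha$, and $\sqrt\kappa\le\sqrt{K\alpha/(am)}\le\sqrt K\alpha/(am)$. Comparing the two bounds proves the first inequality.

*Second inequality.* Let $f_a(u)=\min_x\ell_u(x)$ be the Moreau envelope of $f$. It satisfies

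$$
a\nabla f_a(u)=u-p(u),\qquad f_a(x+a\nabla f(x))=f(x)+\tfrac a2|\nabla f(x)|^2 .
$$

Define

$$
\Psi(u)=\tfrac12\langle u,(I-B)u\rangle-\langle b,u\rangle-af_a(u),\qquad\bar\Psi(v)=\mathbb E\,\Psi(v+2\sqrt aZ).
$$

Their gradients are $\psi$ and $\bar\psi$, which are $\alpha^{-1}$-Lipschitz. By (7), the quadratic part of $\Psi$ has the same mean at $U$ and at $U'$. Hence

$$
\mathbb E\bar\Psi(V)-\mathbb E\Psi(U)=a\,\mathbb E[f_a(U)-f_a(U')]=a\mathcal D .
$$

Write $W=W_2(\pi_h,\pi)$, and couple $\tilde X\sim\pi_h$ optimally with $X$. Define $\tilde U$ and $\tilde V$ from $\tilde X$ as $U$ and $V$ were defined from $X$. Stationarity of $\pi_h$ gives $\mathbb E\bar\Psi(\tilde V)-\mathbb E\Psi(\tilde U)=0$.

Let $\delta=X-\tilde X$ and $\Gamma=\nabla f(X)-\nabla f(\tilde X)$, so that $\|\delta\|=W$ and $\|\Gamma\|\le MW$. The differences $U-\tilde U=\delta+a\Gamma$ and $V-\tilde V=\delta-a\Gamma$ have norm at most $\beta W$. Subtract the two identities, expand about $V$ and $U$, and use (11):

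$$
\begin{aligned}
a\mathcal D&\le\mathbb E\langle\bar\psi(V),\delta-a\Gamma\rangle-\mathbb E\langle\psi(U),\delta+a\Gamma\rangle+\frac{\beta^2}\alpha W^2\\
&=\mathbb E\langle2r(X)-\bar e,\delta\rangle-a\,\mathbb E\langle2\bar\chi(X)+\bar e,\Gamma\rangle+\frac{\beta^2}\alpha W^2\\
&\lesssim\big(K\sqrt\alpha+K\sqrt\kappa+\kappa\sqrt K+\beta\big)\,\varepsilon W+\frac{\beta^2}\alpha W^2 .
\end{aligned}
$$

The last line uses Lemmas 7–9. Now multiply by $\sqrt K/\alpha$. The left side becomes $\varepsilon^2$, and since $K\le\kappa$,

$$
\varepsilon^2\lesssim\kappa K\,\varepsilon W+\kappa^2K^2W^2 .
$$

Therefore $\varepsilon\lesssim\kappa KW$. ∎

**Proof of Theorem 3.** The lower bound follows from Lemma 10, since $a=h/4$ and $\beta\le1+hM$.

For the upper bound, let $\Sigma=\operatorname{Cov}X$ and

$$
g(x)=\nabla f(x)-\Sigma^{-1}(x-\mathbb EX)=-\nabla\log(\pi/\gamma_\pi)(x).
$$

By Lemma 5, $g(X)$ is orthogonal to all affine functions of $X$. So $\|g(X)\|=\mathcal N(\pi)$. By (F3), $mI\preceq\Sigma^{-1}\preceq MI$. Thus $g$ is $(M-m)$-Lipschitz, and (F4) gives $W_2(\pi,\gamma_\pi)\le\mathcal N(\pi)/m$. Consequently,

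$$
\|g\|_{L^2(\gamma_\pi)}\le\mathcal N(\pi)+(M-m)\,W_2(\pi,\gamma_\pi)\le\kappa\,\mathcal N(\pi).
$$

Run (2) for the targets $\pi$ and $\gamma_\pi$ with the same noise. By the contraction noted at the start of this section, the joint chain has a stationary law with finite second moments. Let $(\tilde X,\hat X)$ have this law. Then $\tilde X\sim\pi_h$, and $\hat X\sim\gamma_\pi$ by exactness on Gaussians. Now set

$$
\delta=\tilde X-\hat X,\qquad\Gamma=\nabla f(\tilde X)-\nabla f(\hat X)+g(\hat X).
$$

Subtracting the two recursions gives $\delta'+a\Gamma'=\delta-a\Gamma$, where primes denote the next step. By stationarity, $\|\delta+a\Gamma\|=\|\delta-a\Gamma\|$. Hence

$$
0=\mathbb E\langle\delta,\Gamma\rangle\ge m\|\delta\|^2-\|\delta\|\,\|g(\hat X)\| .
$$

It follows that $W_2(\pi_h,\gamma_\pi)\le\kappa\,\mathcal N(\pi)/m$. The triangle inequality completes the proof. ∎

### A.3 Proof of Theorem 4 (Small step sizes)

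**Proof.** Let $e^{-F_a}$ be the density of $Y$. Differentiating the Gaussian convolution gives $\mu(y)=y-a\nabla F_a(y)$, so $D^2\chi=-a\nabla^3F_a$. By Lemmas 8 and 10,

$$
\Big(\int|\nabla^3F_a|^2e^{-F_a}\,dy\Big)^{1/2}\lesssim\kappa K^{3/2}\,\frac{W_2(\pi_h,\pi)}{h^2}. \tag{12}
$$

Let $L$ be the limit inferior in the theorem. We may assume $L<\infty$, and pass to a sequence $h\to0$ that attains it. Along this sequence $K\to1$. Since $\pi$ is bounded, continuous and positive, $F_a\to-\log\pi$ locally uniformly. Hence $\nabla^3F_a\to\nabla^3f$ as distributions.

By (12), the functions $\nabla^3F_a$ are bounded in $L^2(\mathcal B)$ for every ball $\mathcal B$. They therefore converge weakly there, and $\nabla^3f\in L^2(\mathcal B)$. Weak lower semicontinuity, together with uniform convergence of $e^{-F_a}$ to $\pi$ on $\mathcal B$, gives

$$
\Big(\int_{\mathcal B}|\nabla^3f|^2\,d\pi\Big)^{1/2}\lesssim\kappa L .
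$$

Letting $\mathcal B$ increase to $\mathbb R^d$ proves the theorem. ∎

## References

A. Abdulle, G. Vilmart, and K. C. Zygalakis. High order numerical approximation of the invariant measure of ergodic SDEs. *SIAM Journal on Numerical Analysis*, 52:1600–1622, 2014.

S. L. Adler. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Physical Review D*, 23:2901–2904, 1981.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

L. P. Barnes, A. Dytso, J. Liu, and H. V. Poor. $L^1$ estimation: On the optimality of linear estimators. arXiv:2309.09129, 2023.

A. Beskos, G. Roberts, A. Stuart, and J. Voss. MCMC methods for diffusion bridges. *Stochastics and Dynamics*, 8:319–350, 2008.

Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics*, 44:375–417, 1991.

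L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563, 2000.

B. Casella, G. Roberts, and O. Stramer. Stability of partially implicit Langevin schemes and their MCMC variants. *Methodology and Computing in Applied Probability*, 13:835–854, 2011.

F. Chen, S. Chewi, J. Lu, and M. S. Zhang. Sharp dimensional analysis of midpoint methods for Langevin sampling. arXiv:2610.06308, 2026.

D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Archive for Rational Mechanics and Analysis*, 161:257–269, 2002.

D. Cordero-Erausquin and A. Figalli. Regularity of monotone transport maps between unbounded domains. *Discrete and Continuous Dynamical Systems*, 39:7101–7112, 2019.

P. Dobson, A. Harrison, T. Klatzer, G. O. Roberts, J. M. Sanz-Serna, and K. C. Zygalakis. Metropolis adjusted implicit midpoint Langevin algorithm: A fully implicit ergodic MCMC method. arXiv:2611.40727, 2026.

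L. Hodgkinson, R. Salomone, and F. Roosta. Implicit Langevin algorithms for sampling from log-concave densities. *Journal of Machine Learning Research*, 22, 2021. arXiv:1903.12322.

E. Indrei and D. Marcon. A quantitative log-Sobolev inequality for a two parameter family of functions. *International Mathematics Research Notices*, 2014:5563–5580, 2014.

T. Klatzer, P. Dobson, Y. Altmann, M. Pereyra, J. M. Sanz-Serna, and K. C. Zygalakis. Accelerated Bayesian imaging by relaxed proximal-point Langevin sampling. *SIAM Journal on Imaging Sciences*, 17, 2024. arXiv:2308.09460.

A. Laurent and G. Vilmart. Exotic aromatic B-series for the study of long time integrators for a class of ergodic SDEs. *Mathematics of Computation*, 89:169–202, 2020.

Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. In *Conference on Learning Theory*, 2021.

T. Li, A. Abdulle, and W. E. Effectiveness of implicit methods for stiff stochastic differential equations. *Communications in Computational Physics*, 3:295–307, 2008.

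R. M. Neal. Suppressing random walks in Markov chain Monte Carlo using ordered overrelaxation. In *Learning in Graphical Models*. Kluwer, 1998.

M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.

M. K. Titsias and O. Papaspiliopoulos. Auxiliary gradient-based sampling algorithms. *Journal of the Royal Statistical Society, Series B*, 80:749–767, 2018.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

S. Wang and Z. Lu. Preconditioned implicit midpoint Langevin sampling for non-smooth Bayesian imaging. arXiv:2611.09980, 2026.

A. Wibisono. Sampling as optimization in the space of measures: The Langevin dynamics as a composite optimization problem. In *Conference on Learning Theory*, 2018.
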